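\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}

\def\cN{\mathcal{N}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\cZ{\mathcal{Z}}
\def\cW{\mathcal{W}}
\def\U{\mathrm{U}}
\def\bU{\bar{\U}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\one{\mathbf{1}}
\def\bm{\mathbf{m}}
\def\bs{\mathbf{s}}
\def\bW{\mathbf{W}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\let\epsilon=\varepsilon

\title{\bf The mixing time of a neural system without leakage under strong electrical synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite system of spiking neurons of Duarte and Ost, with {\it chemical synapses}, {\it electrical synapses} of strength $\lambda$ and no leakage. The spiking rate is locally Lipschitz, and every neuron has an incoming and an outgoing chemical synapse. This system converges to equilibrium in total variation. We ask how long this takes when the network is fixed and $\lambda\to\infty$, in the worst case over initial average potentials in a fixed compact interval of $(0,\infty)$.

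We show that strong electrical synapses slow the convergence down. Weak convergence to equilibrium occurs on a time scale independent of $\lambda$, but the mixing time in total variation is of order $\sqrt\lambda$, without cutoff. On this scale the distance to equilibrium has an explicit Gaussian limit when all neurons have the same total outgoing weight. For Lebesgue almost every choice of the total outgoing weights it also has an explicit Gaussian limit, with a different constant when there are at least three neurons.
\end{abstract}

{\it Key words}: piecewise deterministic Markov process, neuronal systems, electrical synapses, mixing time, limit profile, self-similar measure\\

{\it AMS Classification}: 60J25, 60K35, 60F99, 28A80

\section{Introduction}

How long does a finite system of neurons remember its initial membrane potentials? We study this question for the model of Duarte and Ost \cite{DO}. There are $N$ neurons, each of which spikes at a rate determined by its own potential. A spike sends that potential to $0$ and, through the {\it chemical synapses}, raises the potentials of other neurons by fixed amounts. Between spikes the {\it electrical synapses} draw all potentials to their average at rate $\lambda$. The model descends from that of Galves and L\"ocherbach \cite{GL} and belongs to the class of piecewise deterministic processes of Davis \cite{Davis}.

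Duarte and Ost proved that without leakage the process is Harris-ergodic. In their proof the electrical synapses are the source of mixing: they turn the randomness of the spiking times into a density for the potentials, through a Jacobian proportional to $\lambda^N$. They also erase differences between neurons. One might therefore expect a larger $\lambda$ to give faster mixing. We find instead that the mixing time diverges like $\sqrt\lambda$.

The reason is the following. For large $\lambda$, each spike multiplies the trace of the initial condition in the average potential by $1-1/N$. An interspike interval of length $S$ adds to the average a continuously distributed term of size about $e^{-\lambda S}$. The $k$-th interval can hide the trace when $S$ is at most of order $k/\lambda$, which has probability of order $k/\lambda$. As in the birthday problem, this first happens after about $\sqrt\lambda$ spikes. The identities of the spiking neurons are a second, discrete, source of randomness. They never change the order $\sqrt\lambda$ (Theorem \ref{order}), but they can change the limit profile, which we compute for balanced weights (Theorem \ref{balanced}) and for almost all weights (Theorem \ref{generic}).

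The closest earlier results concern fixed parameters. Hodara, Krell and L\"ocherbach \cite{HKL} adapted the argument of \cite{DO} to bounded potentials attracted to a fixed value, and obtained exponential convergence with non-explicit constants. L\"ocherbach \cite{Loch} studied the density of the invariant measure for processes with such resets. The limit $N\to\infty$ has received much attention; see De Masi et al.\ \cite{DGLP}, Fournier and L\"ocherbach \cite{FL}, and L\"ocherbach and Monmarch\'e \cite{LM}. We know of no earlier result on the growth of the mixing time with $\lambda$. Our upper bounds follow the usual scheme of first bringing two copies close and then making them meet by moving jump times, as in Bardet et al.\ \cite{BCGMZ}. The final meeting uses the sequence of spikes $1,\dots,N$ introduced in \cite{DO}.

Section \ref{sec:model} contains the model and the statements. Theorem \ref{weak}, on weak convergence, is proved in Section \ref{sec:weak}, Theorems \ref{order} and \ref{balanced} in Section \ref{sec:order}, and Theorem \ref{generic} in Section \ref{sec:generic}. Section \ref{sec:final} compares them with results on random affine recursions and says what is left open.

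\section{Model definition and main results}
\label{sec:model}

Fix $N\geq2$, put $\cN=\{1,\dots,N\}$, and let $\bW=(W_{i\to j})_{i,j\in\cN}$ be non-negative weights with $W_{i\to i}=0$. For $u\in\R^N$ write $\bar u=N^{-1}\sum_iu_i$ and $\|u\|=\max_i|u_i|$, and let $\one=(1,\dots,1)$. For $\lambda>0$, the process $(\U(s))_{s\geq0}$ on $\R_+^N$ has generator
\begin{equation*}
\mathcal Lf(u)=\sum_{i\in\cN}\varphi(u_i)[f(\Delta_i(u))-f(u)]-\lambda\sum_{i\in\cN}(u_i-\bar u)\frac{\partial f}{\partial u_i}(u),
\end{equation*}
where $(\Delta_i(u))_i=0$ and $(\Delta_i(u))_j=u_j+W_{i\to j}$ for $j\neq i$. Its law started from $u$ is $\P_u$ and its transition kernel is $P_s$. The following two assumptions are in force throughout.

\begin{ass}
\label{a1}
The function $\varphi:\R_+\to\R_+$ is non-decreasing and locally Lipschitz, and it vanishes exactly at $0$.
\end{ass}

\begin{ass}
\label{a2}
Every row and every column of $\bW$ has a positive entry.
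\end{ass}

By Theorems 2.1 and 2.4 of \cite{DO}, the process is well defined, and from any non-null configuration its law converges in total variation to an invariant probability measure $\pi_\lambda$ on $\R_+^N\setminus\{0\}$. Of the latter result we use only the existence of $\pi_\lambda$. Fix $0<a<b$ and set
$$
K=K(a,b)=\{u\in\R_+^N:a\leq\bar u\leq b\},\qquad d_\lambda(s)=\sup_{u\in K}\tv{P_s(u,\cdot)-\pi_\lambda},
$$
where $\tv{\eta}=\sup_B|\eta(B)|$. The function $d_\lambda$ is non-increasing.

Let $m_i=\sum_jW_{i\to j}>0$ be the total outgoing weight of neuron $i$, and let $\bm=(m_1,\dots,m_N)$. We call the weights {\it balanced} if all $m_i$ have a common value $m$. Put
$$
\rho=1-\frac1N,\qquad\chi=\log\frac1\rho,
$$
and let $\mu$ be the law of $N^{-1}\sum_{k\geq0}\rho^km_{I_k}$, where the $I_k$ are independent and uniform on $\cN$. This is a self-similar measure on $[\min m_i,\max m_i]$. Define
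\begin{equation*}
r=\Big(\int\frac{d\mu}{N\varphi}\Big)^{-1},\qquad\nu(dx)=\frac{r\,\mu(dx)}{N\varphi(x)}.
\end{equation*}
Our first result says that, in the weak sense, the time needed to reach equilibrium does not grow with $\lambda$.

\begin{thm}
\label{weak}
As $\lambda\to\infty$, $\pi_\lambda$ converges weakly to the law of $X\one$, where $X$ has law $\nu$. So does $P_{s_\lambda}(u_\lambda,\cdot)$, for any $u_\lambda\in K$ and any $s_\lambda\to\infty$.
\end{thm}

Total variation behaves differently. Let $E$ be the number of pairs $(i,j)$ with $W_{i\to j}>0$, and define
\begin{equation*}
p=\begin{cases}(N+E)/N^2&\text{for balanced weights,}\\1&\text{otherwise,}\end{cases}
\qquad q=pN\int\varphi\,d\mu,\qquad\gamma=qr^2.
\end{equation*}

\begin{thm}
\label{order}
For every $t>0$,
$$
\Big(\frac{N-1}{N^3}\Big)^{\gamma t^2/2}\leq\liminf_{\lambda\to\infty}d_\lambda(t\sqrt\lambda)\leq\limsup_{\lambda\to\infty}d_\lambda(t\sqrt\lambda)\leq\Big(\frac{N-1}{N}\Big)^{\gamma t^2/2}.
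$$
\end{thm}

Thus, for each $\epsilon\in(0,1)$ and all large $\lambda$, the mixing time $\inf\{s:d_\lambda(s)\leq\epsilon\}$ lies between two constant multiples of $\sqrt{\lambda\log(1/\epsilon)}$, with constants independent of $\epsilon$. In particular there is no cutoff. For balanced weights the upper bound is sharp.

\begin{thm}
\label{balanced}
Suppose that $m_i=m$ for all $i$. Then for every $t>0$,
$$
\lim_{\lambda\to\infty}d_\lambda(t\sqrt\lambda)=\Big(\frac{N-1}{N}\Big)^{\gamma t^2/2},\qquad\gamma=N(N+E)\varphi(m)^3.
$$
\end{thm}

The proof also shows how closely the stationary average potential approaches $m$.

\begin{cor}
\label{rayleigh}
Under the hypothesis of Theorem \ref{balanced}, for every $s>0$,
$$
\lim_{\lambda\to\infty}\pi_\lambda\big(|\bar u-m|<e^{-s\sqrt\lambda}\big)=e^{-qs^2/(2\chi)}.
$$
\end{cor}

Our last theorem gives the profile for typical weights.

\begin{thm}
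\label{generic}
There is a Lebesgue null set $\mathcal X\subset\R^N$, depending only on $N$ and $\varphi$ and containing the multiples of $\one$, such that if $\bm\notin\mathcal X$, then for every $t>0$,
$$
\lim_{\lambda\to\infty}d_\lambda(t\sqrt\lambda)=\Big(\frac{1}{N(N-1)}\Big)^{\gamma t^2/2}.
$$
For $N=2$ one can take $\mathcal X=\{m_1=m_2\}$.
\end{thm}

For $N\geq3$ the profile is therefore discontinuous in the weights. Take all $W_{i\to j}$, $i\neq j$, equal, so that $p=1$. A small generic perturbation hardly changes $\gamma$, but it divides the leading term of the mixing time by a factor close to $(\chi^{-1}\log(N(N-1)))^{1/2}$. For large $N$ this is about $\sqrt{2N\log N}$.

In the proofs, $\lambda$ is large and $o(1)$ refers to $\lambda\to\infty$. ``With high probability'' means with probability $1-o(1)$. Estimates are uniform in the initial configuration in $K$. Since $a,b$ are arbitrary, they also hold for any other set of this form. Positive constants $C,c_0$ may change from line to line and may depend on all fixed parameters, but not on $\lambda$.

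\section{Proof of Theorem \ref{weak}}
\label{sec:weak}

Let $T_0=0<T_1<T_2<\cdots$ be the spiking times, $S_k=T_k-T_{k-1}$ the {\it gaps}, and $I_k$ the neuron that spikes at $T_k$. We call $(I_k,S_k)_{k\geq1}$ the {\it spike train}. Together with $u$ it determines the potentials, as follows.

Write $\Pi u=u-\bar u\one$ and $F_zu=\bar u\one+z\Pi u$, and let $A_i$ be the linear map that sets coordinate $i$ to zero. With $z_k=e^{-\lambda S_k}$ and $u^0=u$, the configuration at time $T_k$ is $u^k=\Delta_{I_k}(F_{z_k}u^{k-1})$. Its average $x_k$ and its centred part $y^k=\Pi u^k$ satisfy
\begin{align}
x_k&=\rho x_{k-1}+\frac{m_{I_k}}N-\frac{z_k}N\,y^{k-1}_{I_k},\label{recx}\\
y^k_j&=\psi_{I_kj}(x_{k-1})+z_k(\Pi A_{I_k}y^{k-1})_j,\label{recy}
\end{align}
where
$$
\psi_{ij}(x)=W_{i\to j}+\frac{x-m_i}N\quad(j\neq i),\qquad\psi_{ii}(x)=-\rho x-\frac{m_i}N.
$$
The $\psi_{ij}$ are $1$-Lipschitz, and $\|\Pi A_iy\|\leq2\|y\|$. Dropping the last term of \eqref{recx} and starting from $x=\bar u$ gives
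$$
X_k=\rho^kx+Z_k,\qquad Z_k=\frac1N\sum_{j=1}^k\rho^{k-j}m_{I_j}.
$$
All $X_k$ belong to the smallest interval $J$ containing $a$, $b$ and the $m_i$. Put $\zeta=e^{-\lambda^{1/4}}$.

\begin{lema}
\label{rough}
If $u\in K$ and $z_1,\dots,z_k\in[0,\zeta]$, then $|x_k-X_k|\leq C\zeta$ and $\|y^k\|\leq C$, with $C$ independent of $k$.
\end{lema}

\begin{proof}
Potentials are non-negative, so $\|y^j\|\leq Nx_j$. By \eqref{recx},
$$
|x_j-X_j|\leq(\rho+\zeta)|x_{j-1}-X_{j-1}|+\zeta\max J.
$$
Iterate this inequality, using $\rho+\zeta\leq1-1/(2N)$.
\end{proof}

Let $\Q_x$ be the law of the following {\it reduced} spike train. The $I_k$ are independent and uniform on $\cN$. Given all of them, the $S_k$ are independent exponential variables with rates $N\varphi(X_{k-1})$. These rates are bounded above and away from zero. The process $X(s)$, equal to $X_k$ on $[T_k,T_{k+1})$, is Markov, and every neuron spikes at rate $\varphi(X(s-))$. Under $\Q_{\bar u}$ we still define $x_k,y^k$ by \eqref{recx} and \eqref{recy}. By a union bound, with high $\Q_x$-probability the first $C\sqrt\lambda$ gaps satisfy
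\begin{equation}
\label{gaps}
S_k\geq2\lambda^{-3/4},\qquad S_k+S_{k+1}\geq2\lambda^{-1/3}.
\end{equation}

\begin{lema}
\label{reduced}
\begin{enumerate}
\item[(i)] If $T=O(\sqrt\lambda)$, the laws of the spike train on $[0,T]$ under $\P_u$ and $\Q_{\bar u}$ are at total variation distance $o(1)$.
\item[(ii)] If $x,x'$ and the entries of $\bm,\bm'$ lie in a fixed compact subset of $(0,\infty)$, the corresponding reduced laws of $(I_k,S_k)_{k\leq l}$ are at distance at most $C(|x-x'|+l\|\bm-\bm'\|)$.
\item[(iii)] As $s\to\infty$, the law of $X(s)$ under $\Q_x$ converges weakly to $\nu$, uniformly in $x\in J$.
\end{enumerate}
\end{lema}

\begin{proof}
(i) Couple the two trains so that they spike together as often as possible. Stop when they first differ, or when a gap shorter than $\lambda^{-3/4}$ is completed. The latter has probability $o(1)$ before time $T$. Until we stop, Lemma \ref{rough} bounds the rate of disagreement at $s\in(T_k,T_{k+1})$ by
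$$
\sum_i\big|\varphi(x_k+e^{-\lambda(s-T_k)}y^k_i)-\varphi(X_k)\big|\leq C\big(\zeta+e^{-\lambda(s-T_k)}\big).
$$
The expected integral of this rate is at most $C(T+1)(\zeta+1/\lambda)=o(1)$.

(ii) Use the same labels. The rates of the $k$-th gaps, and hence their laws, differ by at most $C(\rho^k|x-x'|+\|\bm-\bm'\|)$. Sum over $k$.

(iii) Since $\mu$ is invariant for $(X_k)$, $\nu$ is invariant for $(X(s))$. Couple two copies $X,X'$ as in (i). The next spike is common to both with probability at least $\max\{c_0,1-C|X-X'|\}$, and a common spike multiplies $X-X'$ by $\rho$. So, from any pair of points in $J$, all future spikes are common with probability at least $\prod_{k\geq0}\max\{c_0,1-C\rho^k\}>0$. Also, the first spike that is not common is the $k$-th one with probability at most $C\rho^k$. Restarting after each such spike, we see that the index of the last one is tight, uniformly in the starting points. Therefore $X(s)-X'(s)\to0$ in probability, uniformly. Take $X'$ stationary.
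\end{proof}

\begin{proof}[Proof of Theorem \ref{weak}]
First let $s_\lambda\to\infty$ with $s_\lambda\leq\sqrt\lambda$. With high probability the reduced train satisfies \eqref{gaps} and has no spike in $[s_\lambda-\lambda^{-3/4},s_\lambda]$. In the coupling of Lemma \ref{reduced}(i), Lemma \ref{rough} then gives $\|\U(s_\lambda)-X(s_\lambda)\one\|\leq C\zeta$ with high probability. By Lemma \ref{reduced}(iii), the assertion holds for such times, uniformly on every set $K(a',b')$.

As in \cite{DO}, consider $V(u)=\sum_iu_i$. We have
$$
\mathcal LV(u)=\sum_i\varphi(u_i)(m_i-u_i)\leq C-c_0V(u).
$$
Dynkin's formula, after localization, gives $\E_uV(\U(s))\leq e^{-c_0s}V(u)+C$. By truncation, $\int V\,d\pi_\lambda\leq C$. A non-null configuration spikes almost surely, and from then on $\bU\geq\min_im_i/N$. This lower bound therefore holds $\pi_\lambda$-almost surely. So for each $\epsilon>0$, one set $K(a',b')$ has mass at least $1-\epsilon$ under all the $\pi_\lambda$ and all the $P_s(u,\cdot)$ with $u\in K$. Apply the first paragraph to the stationary process, and to the last $\min\{s_\lambda,\sqrt\lambda\}$ units of time before $s_\lambda$.
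\end{proof}

\section{Proof of Theorems \ref{order} and \ref{balanced}}
\label{sec:order}

There are three steps. We first show that it suffices to couple the average potentials. We then show that a single gap accounts for the continuous randomness in the average. Finally we derive an upper and a lower bound, in a form that will also serve in Section \ref{sec:generic}. Put $h=\lambda^{1/3}$.

\begin{prop}
\label{meeting}
Uniformly in $u,u'\in K$ with $\bar u=\bar u'$,
$$
\tv{P_h(u,\cdot)-P_h(u',\cdot)}=o(1).
$$
\end{prop}

\begin{proof}
Let $\ell=\lambda^{-1/(4N)}$, $\delta=Nbe^{-\lambda\sqrt\ell}$ and $K'=K(\frac12\min J,2\max J)$. With high probability neither process spikes before time $\sqrt\ell$, and they are then at distance at most $\delta$. By Lemmas \ref{rough} and \ref{reduced}(i), with high probability each stays in $K'$ up to time $h$.

Let $\mathcal E$ be the event that there are exactly $N$ spikes in $(0,\ell]$, by neurons $1,\dots,N$ in this order. We claim that, uniformly in $v,v'\in K'$ with $\|v-v'\|\leq\delta$,
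\begin{equation}
\label{window}
\P_v(\mathcal E)\geq c_0\ell^N,\qquad\tv{\P_v(\U(\ell)\in\cdot\,,\mathcal E)-\P_{v'}(\U(\ell)\in\cdot\,,\mathcal E)}=o(\ell^N).
\end{equation}

On $\mathcal E$ the spiking times $\bs$ range over $\Sigma=\{0<s_1<\dots<s_N<\ell\}$. Put $s_0=0$, $s_{N+1}=\ell$ and $z_k=e^{-\lambda(s_k-s_{k-1})}$. The sub-probability density of $\bs$ is
$$
f_v(\bs)=\prod_{k=1}^N\varphi(\U_k(s_k-))\,\exp\Big(-\int_0^\ell\sum_i\varphi(\U_i(s))\,ds\Big).
$$
It is bounded and $C\lambda$-Lipschitz, and $|f_v-f_{v'}|\leq C\delta$. If all $s_k-s_{k-1}\geq1/\lambda$, then $\U_k(s_k-)\geq(1-e^{-1})\bU(s_k-)\geq c_0$. Since $\lambda\ell\to\infty$, the first part of \eqref{window} follows.

Write $\U(\ell)=\Gamma_v(\bs)$. The derivatives of $\Gamma_v$ of order $j=1,2$ are $O(\lambda^j)$. Moreover $\|\Gamma_v-\Gamma_{v'}\|\leq\delta$ and $\|D\Gamma_v-D\Gamma_{v'}\|\leq C\lambda\delta$. Differentiating the two flows adjacent to $s_k$ gives
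$$
\frac{\partial\Gamma_v}{\partial s_k}=\lambda F_{z_{N+1}}(A_NF_{z_N})\cdots(A_{k+1}F_{z_{k+1}})\big(y^k-z_kA_ky^{k-1}\big).
$$
Hence $\det D\Gamma_v=\lambda^Nz_{N+1}^{N-1}\mathcal P_v(z_1,\dots,z_N)$, where $\mathcal P_v$ is a polynomial of degree at most $N$ in each variable. At $z_1=\dots=z_N=1$ the matrix defining $\mathcal P_v$ is triangular, with diagonal entries $y_k^k=-x_k$. This is the Jacobian found in \cite{DO}, and it gives $|\mathcal P_v(1,\dots,1)|\geq\prod_k(m_k/N)$. So one of the at most $(N+1)^N$ coefficients of $\mathcal P_v$ has absolute value at least $c_0$.

We need the determinant away from $(1,\dots,1)$. Take two distinct non-zero monomials of $\mathcal P_v$. The logarithm of the ratio of their absolute values is a constant plus $\lambda$ times a non-zero integer linear form in $\bs$. It is therefore larger than $\log(2(N+1)^N)$ in absolute value, except on a slab that meets $\Sigma$ in volume $O(\ell^{N-1}/\lambda)$. Outside all these slabs $|\mathcal P_v|$ is at least half of its largest monomial. Consequently
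\begin{equation}
\label{inverse}
\|(D\Gamma_v)^{-1}\|\leq e^{C\lambda\ell}
\end{equation}
outside a subset of $\Sigma$ of volume $o(\ell^N)$.

Cut $\R^N$ into cubes of side $\sqrt\delta$. Keep those that are contained in $\Sigma$ and contain a point $\bs^0$ satisfying \eqref{inverse}. They cover $\Sigma$ up to volume $o(\ell^N)$. On such a cube consider, for $w\in\{v,v'\}$,
$$
H_w(\bs)=\bs^0+D\Gamma_v(\bs^0)^{-1}\big(\Gamma_w(\bs)-\Gamma_v(\bs^0)\big).
$$
Since $\lambda^2e^{C\lambda\ell}\sqrt\delta\to0$, we have $DH_w=\mathrm{Id}+o(1)$ and $H_w(\bs)=\bs+o(\sqrt\delta)$. Thus $H_w$ is injective, has Jacobian $1+o(1)$, and maps the cube into a concentric cube of side $(1+o(1))\sqrt\delta$. It sends the uniform probability on the cube to a probability within $o(1)$ of it. The images of this uniform probability under $\Gamma_v$ and $\Gamma_{v'}$ are therefore within $o(1)$ of each other. On the cube, $f_v$ and $f_{v'}$ are within $o(1)$ of the same constant. Summing over the cubes proves \eqref{window}.

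The maps $F_z$ and $\Delta_i$ do not increase $\|\cdot\|$-distances, so copies with the same spike train stay within $\delta$. Couple as in Lemma \ref{reduced}(i) and stop at the $(N+1)$-st spike. This shows that the laws of the trains on $[0,\ell]$ from $v$ and $v'$ differ by $O(\delta+\ell^{N+1})=o(\ell^N)$. Now couple the final configurations on $\mathcal E$ by \eqref{window}, and couple the trains on $\mathcal E^c$. In the resulting coupling of $P_\ell(v,\cdot)$ and $P_\ell(v',\cdot)$, the copies meet with probability at least $c_0\ell^N$, and they end at distance larger than $\delta$ with probability $o(\ell^N)$.

Repeat this in successive windows until the copies meet, separate or leave $K'$. They separate before meeting with probability $o(1)$. At least $h$ windows fit before time $h$, and $h\ell^N=\lambda^{1/12}\to\infty$. So they meet with high probability.
\end{proof}

We turn to the average potential. Fix $t>0$ and let $T=T(\lambda)$ be integers with $T/\sqrt\lambda\to t$. We work under $\Q_x$, $x\in[a,b]$. Put
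$$
\Lambda=\lceil\lambda\rceil,\qquad\tau=\Lambda^{-7/8},\qquad L=\lambda\tau\sim\lambda^{1/8},
$$
and write $S_k=\tau(G_k+\theta_k)$, with $G_k$ an integer and $\theta_k\in[0,1)$. Let $\cG$ be the $\sigma$-field generated by all the $(I_k,G_k)$. Given $\cG$, the $\theta_k$ are independent, and each has a law within $O(\tau)$ of the uniform law. Define the $\cG$-measurable index
$$
n=\max\{k:\tau(G_1+\dots+G_k)\leq T\}.
$$

For unbalanced weights, every index $k\geq1$ is called {\it effective}. For balanced weights, $k$ is effective if $k=1$, or $I_k=I_{k-1}$, or $W_{I_{k-1}\to I_k}>0$. Set
$$
g_k=LG_k+(n-k)\chi,\qquad\text{so that}\qquad\rho^{n-k}z_k=e^{-g_k-L\theta_k}.
$$
Let $g$ be the minimum of $g_k$ over effective $k\leq n$, and $k^*$ the first such index attaining it. Put $\psi^*=\psi_{I_{k^*-1}I_{k^*}}(X_{k^*-2})$, and let $\sigma\in\{-1,1\}$ be the sign of $-\psi^*$. Where these quantities are undefined we give them arbitrary fixed values. Finally, define the continuous function
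$$
\Theta(c)=\exp\Big(-q\int_0^{rt}(crt-\chi v)_+\,dv\Big),\qquad c>0.
$$
It satisfies
\begin{equation}
\label{theta}
\Theta(c)=e^{-\gamma t^2(c-\chi/2)}\qquad\text{for }c\geq\chi.
\end{equation}

\begin{lema}
\label{poisson}
With high probability, $n$ is the number of spikes in $[0,T]$. For $s,c>0$,
\begin{equation}
\label{lawg}
\Q_x(g>s\sqrt\lambda)\to\exp\Big(-q\int_0^{rt}(s-\chi v)_+\,dv\Big),\qquad\Q_x(g>cn)\to\Theta(c).
\end{equation}
Moreover, the event $\Omega\in\cG$ defined by the following conditions has high probability:
\begin{enumerate}
\item[(a)] $\frac12rt\sqrt\lambda\leq n\leq2rt\sqrt\lambda$, $k^*\geq\lambda^{1/4}$ and $g\leq\lambda$;
\item[(b)] $LG_k\geq\lambda^{1/4}$ and $L(G_k+G_{k+1})\geq\lambda^{2/3}$ for all $k\leq n$;
\item[(c)] $g_k\geq g+4L$ for every effective $k\leq n$ other than $k^*$;
\item[(d)] $|\psi^*|\geq\lambda^{-1/2}$.
\end{enumerate}
\end{lema}

\begin{proof}
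Extend the labels to an independent sequence indexed by $\mathbb Z$. Then $X_k$ is within $C\rho^k$ of a stationary ergodic sequence with marginal $\mu$, whatever $x$ is. The ergodic theorem gives, uniformly in $x$,
$$
\frac{T_l}l\to\frac1r,\qquad\frac1l\sum_{k\leq l,\ k\text{ effective}}N\varphi(X_{k-1})\to q
$$
in probability as $l\to\infty$. In the balanced case we used that $X_k\to m$ and that $N+E$ of the $N^2$ pairs of labels are effective. It follows that $n/\sqrt\lambda\to rt$. Also $T_n-n\tau\leq T<T_{n+1}$, and $n\tau\to0$. So $n$ is the number of spikes in $[0,T]$ unless a spike falls in an interval of length $o(1)$ after $T$. Condition (b) follows from \eqref{gaps}.

Given the labels, the variables $\sqrt\lambda S_k$ are independent, and on bounded sets they have densities $(1+o(1))N\varphi(X_{k-1})/\sqrt\lambda$. By the Poisson limit theorem, the points $(k/\sqrt\lambda,\sqrt\lambda S_k)$ with $k$ effective converge to a Poisson process of intensity $q$ on $\R_+^2$. Since
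$$
g_k/\sqrt\lambda=\sqrt\lambda S_k+\chi(n-k)/\sqrt\lambda+o(1),
$$
we obtain \eqref{lawg}. Among the Poisson points $(v,w)$ with $v\leq rt$, the minimum of $w+\chi(rt-v)$ is almost surely attained at a single point. This point has $v>0$, and the next value is strictly larger. As $L=o(\sqrt\lambda)$, we get (a) and (c).

For (d), fix $M,\epsilon>0$. Consider the effective indices $2\leq k\leq2rt\sqrt\lambda$ with $\sqrt\lambda S_k\leq M$ and $|\psi_{I_{k-1}I_k}(X_{k-2})|\leq\epsilon$. Their expected number is at most
$$
\frac{CM}{\sqrt\lambda}\sum_{2\leq k\leq2rt\sqrt\lambda}\Q_x\big(k\text{ effective},\ |\psi_{I_{k-1}I_k}(X_{k-2})|\leq\epsilon\big).
$$
Since $\sqrt\lambda S_{k^*}$ is tight, it is enough that the upper limit of this expression tends to zero with $\epsilon$. In the balanced case this holds because $\psi_{ij}(m)\neq0$ for effective pairs. In the unbalanced case it holds because $\mu$ has no atoms. Indeed, by self-similarity the finite set of atoms of maximal mass would be invariant under each expanding map $x\mapsto(x-m_i/N)/\rho$. It would then consist of a common fixed point, forcing all $m_i$ to be equal.
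\end{proof}

The next lemma is deterministic. Let $\beta=1$ for balanced weights and $\beta=0$ otherwise.

\begin{lema}
\label{fine}
Let $u\in K$ and $x=\bar u$. On $\Omega$,
\begin{equation}
\label{error}
|x_n-X_n|\leq Cn(e^{-g}+\beta\zeta\rho^n).
\end{equation}
Furthermore $x_n=\mathsf a+\mathsf b\,e^{-g-L\theta_{k^*}}$, where $\mathsf a,\mathsf b$ do not depend on $\theta_{k^*}$ and
$$
|\mathsf a-X_n|\leq Cn(e^{-g-4L}+\beta\zeta\rho^n),\qquad\lambda^{-1}\leq\sigma\mathsf b\leq C.
$$
\end{lema}

\begin{proof}
By (a) and (b), $z_k\leq\zeta$ and $z_{k-1}z_k\leq\zeta\rho^n$. Let $D=\max_{k\leq n}\rho^{n-k}|x_k-X_k|$. By \eqref{recx},
$$
D\leq\sum_{k=1}^n\rho^{n-k}z_k|y^{k-1}_{I_k}|.
$$
By Lemma \ref{rough}, an effective index contributes at most $Ce^{-g_k}$. Other indices exist only when $\beta=1$. For them \eqref{recy} gives
$$
|y^{k-1}_{I_k}|\leq|x_{k-2}-m|+Cz_{k-1}\leq|x_{k-2}-X_{k-2}|+C\rho^k+Cz_{k-1},
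$$
so each contributes at most $C\zeta(D+\rho^n)$. Since $n\zeta\to0$, this proves \eqref{error}.

Each $u^k$ is an affine function of $z_{k^*}$. Let $\mathsf a$ be the value of $x_n$ at $z_{k^*}=0$. The argument just given, together with (c), yields the bound on $\mathsf a$. Denote derivatives with respect to $z_{k^*}$ by dots, so that $\mathsf b=\rho^{k^*-n}\dot x_n$. We have $\dot x_{k^*}=-\psi^*/N+O(\zeta)$ and $\|\dot y^{k^*}\|\leq C$. For $k>k^*$,
$$
|\dot x_k-\rho\dot x_{k-1}|\leq\zeta\|\dot y^{k-1}\|,\qquad\|\dot y^k\|\leq|\dot x_{k-1}|+2\zeta\|\dot y^{k-1}\|.
$$
Thus $M_k=|\dot x_k|+\sqrt\zeta\|\dot y^k\|$ satisfies $M_k\leq(\rho+\sqrt\zeta)M_{k-1}$, and so $M_k\leq C\rho^{k-k^*}$ for $k^*\leq k\leq n$. It follows that $|\dot x_k-\rho\dot x_{k-1}|\leq C\sqrt\zeta\rho^{k-k^*}$. Summing gives $\mathsf b=-\psi^*/N+O(n\sqrt\zeta)$, and (d) concludes the proof.
\end{proof}

Let $\theta$ be uniform on $[0,1]$ and independent of the train, and put $\Xi=\sigma e^{-g-L\theta}$. Given $\cG$, the density of $\Xi$ is monotone on an interval, zero elsewhere, and bounded by $e^{g+L}$. Hence
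\begin{equation}
\label{shift}
\tv{\mathrm{Law}(\Xi+s\mid\cG)-\mathrm{Law}(\Xi\mid\cG)}\leq|s|e^{g+L},\qquad s\in\R.
\end{equation}

\begin{prop}
\label{onegap}
Let $c>0$, with $c<\chi$ if the weights are balanced. Uniformly in $u\in K$ and in Borel sets $B\subset\R$,
$$
\P_u(\bU(T)\in B)\geq\Q_{\bar u}(g\leq cn,\ X_n+\Xi\in B)-o(1).
$$
\end{prop}

\begin{proof}
By Lemmas \ref{reduced}(i) and \ref{poisson}, the left-hand side is $\Q_{\bar u}(x_n\in B)+o(1)$. On $\Omega\cap\{g\leq cn\}$, condition on $\cG$ and on all $\theta_k$ with $k\neq k^*$, and use Lemma \ref{fine}. Replacing $\theta_{k^*}$ by $\theta$ changes the conditional law of $x_n$ by $O(\tau)$. Replacing $\mathsf b$ by $\sigma$ amounts to translating $\theta$ by $O(L^{-1}\log\lambda)=o(1)$. By \eqref{shift}, replacing $\mathsf a$ by $X_n$ then changes the law by at most
$$
Cn\big(e^{-3L}+\beta e^{(c-\chi)n+L}\big)=o(1).\qedhere
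$$
\end{proof}

Recall that $X_n=\rho^n\bar u+Z_n$. The initial condition is forgotten when the term $\rho^n\bar u$ can be removed. Put
$$
M^c_x(B)=\Q_x(g\leq cn,\ Z_n+\Xi\in B).
$$
We call $c>0$ {\it admissible} if, for every choice of $a,b$ and $T$ as above,
$$
\P_u(\bU(T)\in B)\geq M^c_{\bar u}(B)-o(1)
$$
uniformly in $u\in K(a,b)$ and in $B$. By Proposition \ref{onegap} and \eqref{shift}, {\it every $c<\chi$ is admissible.}

\begin{prop}[Upper bound]
\label{upper}
If $c$ is admissible, then
$$
\limsup_{\lambda\to\infty}d_\lambda(t\sqrt\lambda)\leq\Theta(c).
$$
\end{prop}

\begin{proof}
Take $T=\lfloor t\sqrt\lambda-2h\rfloor$ and $K'=K(\frac12\min m_i,2\max m_i)$. Let $\U$ start from any $u_\lambda\in K$, and let $\U'$ be stationary. By Theorem \ref{weak}, both belong to $K'$ with high probability at times $h$ and $h+T$. By the same theorem we can couple them at time $h$ so that their averages $x,x'$ differ by $o(1)$ with high probability.

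For such $x,x'$ we have $\tv{M_x^c-M_{x'}^c}=o(1)$. Indeed, $\Q_x$ and $\Q_{x'}$ are within $C|x-x'|$ by Lemma \ref{reduced}(ii). The variables $n,g,Z_n$ are functions of the train alone. By (a) and (d), on $\Omega$ the sign $\sigma$ does not change when $x$ is replaced by $x'$.

So the conditional laws of $\bU(h+T)$ and $\bU'(h+T)$ both dominate, up to $o(1)$, one measure of mass $1-\Theta(c)+o(1)$. We can couple the configurations at time $h+T$ so that their averages agree with probability at least $1-\Theta(c)-o(1)$. Proposition \ref{meeting}, applied to $K'$, completes the coupling by time $T+2h\leq t\sqrt\lambda$.
\end{proof}

For the lower bound we average over the initial condition. This avoids any information on the fine structure of $\pi_\lambda$. We write $\Q$ for probabilities that involve only the labels.

\begin{prop}[Lower bound]
\label{lower}
Let $\kappa\geq0$, with $\kappa=0$ if the weights are balanced. Suppose there are finite sets $\cZ_l\subset\R$ and a constant $C_1\geq0$ such that $\sum_l\Q(Z_l\notin\cZ_l)<\infty$ and, for large $l$, every interval of length $\rho^l$ contains at most $l^{C_1}e^{\kappa l}$ points of $\cZ_l$. Then
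$$
\liminf_{\lambda\to\infty}d_\lambda(t\sqrt\lambda)\geq\Theta(\chi+\kappa).
$$
\end{prop}

\begin{proof}
Take $T=\lceil t\sqrt\lambda\rceil$ and $\delta_l=\lambda^{-1}l^{-C_1}e^{-\kappa l}\rho^l$. For $x\in[a,b]$ define
$$
B_x=\bigcup_{rt\sqrt\lambda/2\leq l\leq2rt\sqrt\lambda}\big(\rho^lx+\cZ_l+[-\delta_l,\delta_l]\big).
$$
Fix $s\in\R$ and $l$. The points $z\in\cZ_l$ for which $|s-z-\rho^lx|\leq\delta_l$ has a solution $x\in[a,b]$ lie in an interval of length $C\rho^l$. For each of them the solutions have Lebesgue measure at most $2\delta_l\rho^{-l}$. Summing over $z$ and $l$, the set $\{x\in[a,b]:s\in B_x\}$ has measure $O(\lambda^{-1/2})$. By Fubini's theorem there is $x=x(\lambda)\in[a,b]$ with $\pi_\lambda(\bar u\in B_x)=O(\lambda^{-1/2})$.

Start from $x\one$ and let $c>\chi+\kappa$. On $\Omega\cap\{g>cn\}$, \eqref{error} gives $|x_n-X_n|\leq\delta_n$. By the summability assumption, $Z_n\in\cZ_n$ with high probability. Lemmas \ref{reduced}(i) and \ref{poisson} now give
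$$
\P_{x\one}(\bU(T)\in B_x)\geq\Theta(c)-o(1).
$$
Hence $d_\lambda(t\sqrt\lambda)\geq d_\lambda(T)\geq\Theta(c)-o(1)$. Let $c\downarrow\chi+\kappa$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{order} and \ref{balanced}]
Proposition \ref{upper} with $c\uparrow\chi$ gives the upper bound $\Theta(\chi)$. In Proposition \ref{lower}, let $\cZ_l$ be the set of all values of $Z_l$. For balanced weights it is a single point, and we get the lower bound $\Theta(\chi)$. Otherwise it has at most $N^l$ points, and we get $\Theta(\chi+\log N)$. By \eqref{theta} these are the stated values.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rayleigh}]
Take $a<m<b$, so that $\pi_\lambda(K)\to1$. Since $X_n-m=O(\rho^n)$, Proposition \ref{onegap} and \eqref{shift} show that, for $u\in K$, the law of $\bU(T)$ is within $\Theta(\chi/2)+o(1)$ of that of $m+\Xi$. If $\chi rt\geq s$, then $\Q_{\bar u}(|\Xi|<e^{-s\sqrt\lambda})\to e^{-qs^2/(2\chi)}$ by \eqref{lawg}. Integrate over $u$ with respect to $\pi_\lambda$ and let $\lambda\to\infty$. Then let $t\to\infty$, so that $\Theta(\chi/2)\to0$.
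\end{proof}

\section{Proof of Theorem \ref{generic}}
\label{sec:generic}

By \eqref{theta}, the claimed limit is $\Theta(\log N)$. For the upper bound we must show that a noise only slightly larger than $N^{-n}$ hides a translation by the much larger amount $\rho^n$. This is possible because, for typical $\bm$, the values of $Z_n$ are spread evenly at scales far below $\rho^n$. We combine an arithmetic separation argument, of the kind used by Garsia \cite{Garsia}, with Kaufman's method \cite{Kaufman} of averaging Fourier transforms over projections.

Let $e_1,\dots,e_N$ be the standard basis of $\R^N$. For $i\in\cN^l$ put
$$
V_l(i)=\frac1N\sum_{k=1}^l\rho^{l-k}e_{i_k}=N^{-l}\sum_{k=1}^lN^{k-1}(N-1)^{l-k}e_{i_k}.
$$
Then $Z_l=\langle\bm,V_l(I)\rangle$. Let $D_l=V_l(I)-V_l(I')$, where $I,I'$ are independent uniform words. We shall use the following fact, which follows by reducing modulo $N$ and using induction: for integers $n_k$ with $|n_k|<N$,
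\begin{equation}
\label{unique}
\sum_{k=1}^lN^{k-1}(N-1)^{l-k}n_k=0\quad\Longrightarrow\quad n_1=\dots=n_l=0.
\end{equation}

\begin{lema}
\label{ball}
\begin{enumerate}
\item[(i)] For $0\leq j\leq l$, each of $V_l(I)$ and $D_l$ falls in a given axis-parallel cube of side less than $N^{-j}$ with probability at most $N^{-j}$.
\item[(ii)] Let $N\geq3$ and $\delta>0$. There is $\epsilon>0$ such that, for large $l$ and integers $\delta l\leq j\leq(1-\delta)l$,
$$
\Q(\|D_l\|\leq N^{-j}/3)\leq N^{-j}e^{-\epsilon l}.
$$
\end{enumerate}
\end{lema}

\begin{proof}
(i) Condition on everything but the last $j$ letters of $I$. By \eqref{unique}, these letters contribute one of $N^j$ distinct and equally likely points of $N^{-j}\mathbb Z^N$.

(ii) Call $e_{I_k}-e_{I'_k}$ the $k$-th digit. Call the first $l-j$ digits {\it old} and the other $j$ {\it recent}. The old digits determine the integer vector $N^lD_l$ modulo $N^{l-j}$. On the event considered this vector has norm at most $N^{l-j}/3$, so they determine it completely. The difference of two digits has entries of absolute value at most $2<N$. Hence, by \eqref{unique}, for each string of old digits at most one string of recent digits realizes the event.

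A given recent string with $s$ non-zero digits has probability $N^{-j-s}$. For $\omega>0$, the recent strings with $s>\omega l$ therefore contribute at most $N^{-j-\omega l}$. The other recent strings have total probability at most
$$
N^{-j}\sum_{s\leq\omega l}\binom ls(N-1)^s\leq N^{-j}N^{\delta l/4},
$$
if $\omega$ is small enough. Now fix one of these strings. The event forces $\rho^jD_{l-j}$ into a cube of side $\frac23N^{-j}$. So $D_{l-j}$ lies in a cube of side $\frac23(N-1)^{-j}<N^{-j/2}$. By (i), this has probability at most $N^{-\lfloor\delta l/2\rfloor}$. Adding the two contributions proves (ii).
\end{proof}

Conditioning on the number of spikes before time $T$ biases the labels, so we need weights. For $w:\cN^l\to[0,N^{-l}]$ let
$$
\mu_w=\sum_{i\in\cN^l}w(i)\,\delta_{\langle\bm,V_l(i)\rangle}.
$$
Let $\mathsf u_R$ be the uniform law on $[0,1/R]$.

\begin{prop}
\label{equi}
Let $N\geq3$. For each $l$ let $\cW_l$ be a family of functions $\cN^l\to[0,N^{-l}]$, not depending on $\bm$, with $|\cW_l|$ bounded by a polynomial in $l$. For almost every $\bm\in\R^N$ and every rational $c'\in(0,\log N)$, there is $\epsilon>0$ such that, for all large $l$,
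$$
\tv{(\delta_s-\delta_0)*\mu_w*\mathsf u_R}\leq e^{-\epsilon l}\qquad\text{for }R=e^{c'l},\ w\in\cW_l,\ |s|\leq l\rho^l.
$$
\end{prop}

\begin{proof}
It suffices to treat one $c'$. For fixed $\bm$ all these measures are supported in one bounded interval. By the Cauchy--Schwarz inequality and Plancherel's theorem, the square of the left-hand side is at most $C(\bm)\mathcal I_w(\bm)$, where
$$
\mathcal I_w(\bm)=\int_\R\min\{1,l^2\rho^{2l}\xi^2\}\min\{1,R^2/\xi^2\}\,|\widehat{\mu_w}(\xi)|^2\,d\xi.
$$
Let $\bm$ be a standard Gaussian vector. Since $0\leq w\leq N^{-l}$,
$$
\E_\bm|\widehat{\mu_w}(\xi)|^2=\sum_{i,i'}w(i)w(i')e^{-\xi^2|V_l(i)-V_l(i')|_2^2/2}\leq b_l(\xi):=\E\,e^{-\xi^2\|D_l\|^2/2}.
$$
Choose $c''$ with $\max\{c',\chi/2\}<c''<\log N$, and put $R'=e^{c''l}$. For $\rho^{-l/2}\leq|\xi|\leq R'$, let $j$ be the largest integer with $N^{-j}\geq3l/|\xi|$. Then $j/l$ stays in a compact subinterval of $(0,1)$. Lemma \ref{ball}(ii) gives $\epsilon'>0$ such that, for large $l$,
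$$
b_l(\xi)\leq\Q(\|D_l\|\leq l/|\xi|)+e^{-l^2/2}\leq e^{-\epsilon'l}/|\xi|.
$$
For smaller $|\xi|$ use $b_l\leq1$, and for larger $|\xi|$ use $b_l(\xi)\leq b_l(R')\leq1/R'$. We obtain
$$
\E_\bm\mathcal I_w\leq C\big(l^2\rho^{l/2}+le^{-\epsilon'l}+(R/R')^2\big),
$$
which is exponentially small in $l$. Markov's inequality, a union bound over $\cW_l$ and the Borel--Cantelli lemma finish the proof.
\end{proof}

The weights that we need do depend on $\bm$. We remove this dependence by rounding the parameters in the law of the train, while keeping the exact $\bm$ in $Z_n$.

\begin{prop}
\label{admissible}
Let $N\geq3$. If $\bm$ lies outside a null set depending only on $N$ and $\varphi$, then every $c\in(0,\log N)$ is admissible.
\end{prop}

\begin{proof}
We may assume that the weights are unbalanced. Call $\cR=(n,k^*,G_{k^*},\sigma)$ the {\it record} of the train. The joint law of $(I_1,\dots,I_n)$ and $\cR$ depends on the parameters $(\lambda,T,x,\bW)$. Let $x^\circ,\bW^\circ$ be obtained by rounding $x$ and the weights up to multiples of $1/\Lambda$. For large $\lambda$ the rounded weights are unbalanced.

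We claim that passing to $(\Lambda,T,x^\circ,\bW^\circ)$ changes this joint law by $o(1)$ in total variation. By Lemma \ref{reduced}(ii), the law of the first $O(\sqrt\lambda)$ spikes changes by $O(\lambda^{-1/2})$. For a fixed train in $\Omega$ the record does not change, for the following reasons. The mesh $\tau$, and hence $n$ and the $G_k$, are the same. The number $L$ is multiplied by a factor in $[1,1+1/\lambda]$, so no $g_k$ decreases and $g_{k^*}$ increases by at most $1$. By (c), $k^*$ is the same. Finally $\psi^*$ changes by $O(1/\lambda)$, so by (d) $\sigma$ is the same.

Let $\cW_l$ consist of all the functions
$$
w(i)=\Q_{x^\circ}\big((I_1,\dots,I_l)=i,\ \cR=(l,k,G,\pm1)\big),
$$
computed with parameters $(\Lambda,T,x^\circ,\bW^\circ)$. Here $\Lambda,T,k$ range over the positive integers up to $l^3$, and $G$ over the integers in $[0,l^3]$. The number $x^\circ>0$ and the entries of $\bW^\circ$ range over the multiples of $1/\Lambda$ in $[0,l]$, with $\bW^\circ$ unbalanced and satisfying Assumption \ref{a2}. These families depend only on $N$ and $\varphi$. They have polynomial size, and $0\leq w\leq N^{-l}$. Let $\bm$ satisfy the conclusion of Proposition \ref{equi} for them, and take a rational $c'\in(c,\log N)$.

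By the claim, the signed measure $\Q_x(g\leq cn,\ X_n+\Xi\in\cdot\,)-M^c_x$ is within $o(1)$ of
\begin{equation}
\label{sumrecords}
\sum(\delta_{\rho^lx}-\delta_0)*\mu_w*\eta.
\end{equation}
The sum runs over the values $(l,k,G,\sigma)$ of the record with $\frac12rt\sqrt\lambda\leq l\leq2rt\sqrt\lambda$ and $g=LG+(l-k)\chi\leq cl$. In each term $w$ is the corresponding function for the rounded parameters, which belongs to $\cW_l$ for large $\lambda$. The measure $\eta$ is the law of $\sigma e^{-g-L\theta}$, with the unrounded $L$.

Let $R=e^{c'l}$. By \eqref{shift}, $\tv{\eta-\eta*\mathsf u_R}\leq e^{(c-c')l+L}$. By Proposition \ref{equi}, each term of \eqref{sumrecords} thus has norm at most $2e^{(c-c')l+L}+e^{-\epsilon l}$. There are polynomially many terms in $\lambda$, so the sum is $o(1)$. Proposition \ref{onegap} now shows that $c$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
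Let $N=2$ and $m_1\neq m_2$. The values of $Z_l$ form an arithmetic progression of step $|m_1-m_2|2^{-l}$, so Proposition \ref{lower} applies with $\kappa=0$. Since $\chi=\log2$, this matches the upper bound of Theorem \ref{order} and gives the result.

Let $N\geq3$. Propositions \ref{upper} and \ref{admissible} give the upper bound $\Theta(\log N)$ for almost every $\bm$. For the lower bound, Lemma \ref{ball}(i) yields $\Q(\|D_l\|\leq s)\leq Cs$ for $s\geq N^{-l}$. With $\bm$ standard Gaussian, it follows that
$$
\E_\bm\,\Q\big(|\langle\bm,D_l\rangle|\leq\rho^l\big)\leq\E\min\{1,\rho^l/\|D_l\|\}\leq\int_0^1\min\{1,C\rho^l/v\}\,dv\leq Cl\rho^l.
$$
By the Borel--Cantelli lemma, for almost every $\bm$ we have $\Q(|\langle\bm,D_l\rangle|\leq\rho^l)\leq l^3\rho^l$ for all large $l$.

Partition $\R$ into intervals of length $\rho^l$. The squares of their masses under the law of $Z_l$ add up to at most $l^3\rho^l$. So the intervals of mass larger than $l^5\rho^l$ have total mass at most $l^{-2}$. Let $\cZ_l$ be the set of values of $Z_l$ in the remaining intervals. Every value has probability at least $N^{-l}$, so each interval of the partition contains at most $l^5(N-1)^l$ points of $\cZ_l$. Proposition \ref{lower} applies with $\kappa=\log(N-1)$, and $\chi+\kappa=\log N$.
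\end{proof}

\section{Final discussion}
\label{sec:final}

Theorems \ref{weak} and \ref{order} together locate the memory of the system. It is carried by very fine digits of the average potential, at scales $e^{-c\sqrt\lambda}$, and a measurement of fixed precision does not detect it. It does restrict the regeneration method of \cite{DO}. A Doeblin minorization on all of $K$ cannot have both its time and its constant independent of $\lambda$ when $a<\min m_i$ and $b>\max m_i$. Indeed, by Theorem \ref{weak} such a minorization could be iterated to give mixing in time $o(\sqrt\lambda)$.

For linear recursions with a small additive noise, cutoff was established by Barrera and Liu \cite{BL} and by Gerencs\'er and Ottolini \cite{GO}. In our system the logarithm of the noise is itself random, on the same scale as the mixing time, and this is why there is no cutoff. The limit of $g/\sqrt\lambda$ in Lemma \ref{poisson} comes from the same Poisson construction as the Rayleigh process of Evans, Pitman and Winter \cite{EPW}. Eberhard and Varj\'u \cite{EV} showed that the entropy of a self-similar measure determines the mixing time of the Chung--Diaconis--Graham process for almost all odd moduli. Theorem \ref{generic} has a similar structure: a counting lower bound is matched by an $L^2$ estimate averaged over a parameter.

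Our results give the profile for all weights when $N=2$. For $N\geq3$ and unbalanced weights with $\bm\in\mathcal X$, we have proved only the bounds of Theorem \ref{order}. The set $\mathcal X$ is not explicit, so Theorem \ref{generic} does not decide any given example. When the $m_i$ take just two values, $\mu$ is an affine image of a possibly biased Bernoulli convolution of ratio $1-1/N$. We have not determined the profile in that case.

\begin{thebibliography}{99}

\bibitem{BCGMZ} J.-B. Bardet, A. Christen, A. Guillin, F. Malrieu and P.-A. Zitt. Total variation estimates for the TCP process. {\it Electron. J. Probab.} 18, 2013.

\bibitem{BL} G. Barrera and S. Liu. A switch convergence for a small perturbation of a linear recurrence equation. arXiv:1810.09562.

\bibitem{Davis} M. H. A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. {\it J. Roy. Statist. Soc. Ser. B} 46, 1984.

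\bibitem{DGLP} A. De Masi, A. Galves, E. L\"ocherbach and E. Presutti. Hydrodynamic limit for interacting neurons. {\it J. Stat. Phys.} 158, 2015.

\bibitem{DO} A. Duarte and G. Ost. A model for neural activity in the absence of external stimuli. {\it Markov Process. Related Fields} 22, 2016. arXiv:1410.6086.

\bibitem{EV} S. Eberhard and P. P. Varj\'u. Mixing time of the Chung--Diaconis--Graham random process. {\it Probab. Theory Related Fields} 179, 2021. arXiv:2003.08117.

\bibitem{EPW} S. N. Evans, J. Pitman and A. Winter. Rayleigh processes, real trees, and root growth with re-grafting. {\it Probab. Theory Related Fields} 134, 2006.

\bibitem{FL} N. Fournier and E. L\"ocherbach. On a toy model of interacting neurons. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} 52, 2016. arXiv:1410.3263.

\bibitem{GL} A. Galves and E. L\"ocherbach. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. {\it J. Stat. Phys.} 151, 2013.

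\bibitem{Garsia} A. M. Garsia. Arithmetic properties of Bernoulli convolutions. {\it Trans. Amer. Math. Soc.} 102, 1962.

\bibitem{GO} B. Gerencs\'er and A. Ottolini. Cutoff for a class of auto-regressive models with vanishing additive noise. arXiv:2209.01474.

\bibitem{HKL} P. Hodara, N. Krell and E. L\"ocherbach. Non-parametric estimation of the spiking rate in systems of interacting neurons. {\it Stat. Inference Stoch. Process.} 21, 2018. arXiv:1604.07300.

\bibitem{Kaufman} R. Kaufman. On Hausdorff dimension of projections. {\it Mathematika} 15, 1968.

\bibitem{Loch} E. L\"ocherbach. Absolute continuity of the invariant measure in piecewise deterministic Markov processes having degenerate jumps. {\it Stochastic Process. Appl.} 128, 2018. arXiv:1601.07123.

\bibitem{LM} E. L\"ocherbach and P. Monmarch\'e. Metastability for systems of interacting neurons. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} 58, 2022. arXiv:2004.13353.

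\end{thebibliography}

\end{document}
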